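# A Short Proof of the Asymptotic Comparison of Economic Capital Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The economic capital (EC) of a portfolio is an extreme quantile of its loss minus the mean loss. Li, Kaplan, and Nakayama (2024) compare five Monte Carlo estimators of EC when the loss is a sum of $m$ independent and identically distributed random variables, the quantile level is $1-e^{-\beta m}$, and $m\to\infty$. We give a short proof of their main theorem under its own assumptions. The summands are light-tailed, a power of their characteristic function is integrable, and a twisting parameter matching $\beta$ exists. Estimators that use purely twisted samples for the mean also need the negative of that parameter to be admissible. Our proof replaces a uniform saddlepoint approximation by the local central limit theorem under one fixed twist. It also replaces a term-by-term expansion of the double estimator's optimal weights by the triangle inequality. As a by-product, the additional condition that the original theorem imposes on the optimal double estimator is shown to be unnecessary.

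*Key words:* economic capital, value-at-risk, importance sampling, local limit theorem.

## 1. Introduction

A lender holds capital against losses that far exceed what it expects. One measure of the amount required is the *economic capital* (EC) $\eta=\xi-\mu$, where $\mu$ is the mean loss and $\xi$ is the $p$-quantile of the loss, with $p$ close to 1.

The two terms call for different simulation methods. *Simple random sampling* (SRS) handles $\mu$ well but seldom reaches $\xi$. *Importance sampling* (IS) aimed at the tail, which Glynn (1996) studies for quantiles, has the opposite defect. Three hybrids address this. *Measure-specific IS* (MSIS), due to Goyal et al. (1992) and brought to EC by Kaplan et al. (2018), assigns $\xi$ to IS and $\mu$ to SRS. *IS with a defensive mixture* (ISDM) of Hesterberg (1995) draws from a mixture of the two laws. The *double estimator* (DE) of Li et al. (2024) takes weighted averages of the IS and SRS estimators of each term.

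Li et al. (2024, Theorem 5) rank these methods by *relative error* (RE) in an asymptotic regime of Glynn (1996). The loss is a sum of $m$ independent and identically distributed (i.i.d.) variables, and $p=1-e^{-\beta m}$. Table 1 shows their ranking next to the bounds proved here.

**Table 1. RE as $m\to\infty$ under Assumptions 1 and 2 of Section 5.1. The IS and DE rows also require $-\theta\in\Delta^\circ$. The constants $\alpha,s_0>1$ are defined in Theorem 2.**

| Method | Li et al. (2024) | Theorem 2 |
|---|---|---|
| SRS | $\omega(e^{\beta m/2-\sqrt m}/\sqrt m)$ | $\Theta(e^{\beta m/2}/m)$ |
| IS | $\Omega(\alpha^{m/2}/\sqrt m)$ | same |
| MSIS | $\Theta(1/\sqrt m)$ | same |
| ISDM, nonzero mean | $\Theta(1)$ | same |
| DE, fixed weights in $(0,1)$ | $\Omega(s_0^{m/2}e^{-\sqrt m}/\sqrt m)$ | $\Omega(s_0^{m/2}/m)$ |
| DE, optimal weights | $\Theta(1/\sqrt m)$ if $e^\beta<\alpha^4$ | $\Theta(1/\sqrt m)$, no extra condition |

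The only earlier proof that we know is the original one, which uses about a hundred numbered displays, three lemmas, and two auxiliary theorems. It has two long parts. The first evaluates the density at the quantile through a saddlepoint approximation that is uniform in the twisting parameter (Jensen 1995). This leaves a factor $e^{o(\sqrt m)}$ that must be tracked or cancelled in later estimates. The second writes the optimal DE weights in closed form, bounds ten ratios of their terms, and substitutes the results back into the variance.

Our contribution is to remove both parts. First, the local central limit theorem (CLT) under a single twist $\theta$ shows that the density at the quantile is asymptotic to $\theta(1-p)$. The quantile variances then take a line each. Second, we never compute the optimal weights. We use only that they do at least as well as MSIS. This argument covers RE and work-normalized RE together. It also dispenses with the condition $e^\beta<\alpha^4$, which Li et al. (2024, Section 7.1) suspected, from numerical evidence, could be weakened.

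The tools are classical. Twisting followed by a normal approximation is the method of Daniels (1954) and Bahadur and Rao (1960), and (15) below is a form of their estimates. The local CLT for densities is Gnedenko's (see Feller 1971, Section XV.5). Pinelis (2009) studies when convolutions of twisted densities are bounded, the regularity question behind our Lemma 1. The calculations for the mean and the dominant-term arguments in parts (i)–(v) are condensed from Li et al. (2024), but no result of that paper is assumed. In related work, Nakayama and Tuffin (2024) examine the RE of quantile estimators in several asymptotic regimes, and Deng et al. (2025) obtain sharp large deviations for threshold models of credit risk.

Section 2 fixes notation, and Sections 3 and 4 define the estimators. Section 5 states the main theorem and outlines its proof, and Section 6 concludes. Complete proofs are in Appendices A and B. Equation numbers attributed to Li et al. (2024) are those of the accepted manuscript.

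## 2. Mathematical Framework

Under a probability measure $P$ with expectation $E$, the loss $Y$ has distribution function $F$, whose derivative is $f$ where it exists. For $p\in(0,1)$, let
$$q=1-p,\qquad \mu=E[Y],\qquad \xi=\inf\{y:F(y)\ge p\},\qquad \eta=\xi-\mu .$$
We write $I(\cdot)$ for an indicator and $E[Z;H]$ for $E[Z\,I(H)]$.

For sequences, $x_m\sim y_m$ means $x_m/y_m\to1$. We write $x_m=\Omega(y_m)$ if $y_m=O(x_m)$, and $x_m=\omega(y_m)$ if $y_m=o(x_m)$. The symbol $\Theta$ means both $O$ and $\Omega$.

## 3. Simple Random Sampling and Importance Sampling

Let $\widetilde P$ be a sampling law with likelihood ratio $W=dP/d\widetilde P$. SRS is the case $W=1$. From $n$ i.i.d. copies $(Y_i,W_i)$ drawn under $\widetilde P$, form
$$\widehat T_n(y)=\frac1n\sum_{i=1}^nW_iI(Y_i>y),\qquad \widehat\xi=\inf\{y:\widehat T_n(y)\le q\},\qquad \widehat\mu=\frac1n\sum_{i=1}^nW_iY_i, \tag{1}$$
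and estimate $\eta$ by $\widehat\xi-\widehat\mu$. When $f(\xi)>0$, the errors are described by
$$A=\frac{W\,I(Y>\xi)-q}{f(\xi)},\qquad B=WY-\mu, \tag{2}$$
which have mean zero under $\widetilde P$. Let $\|\cdot\|$ denote the $L^2(\widetilde P)$ norm. Set $\kappa=\|A\|$ and $\sigma=\|B\|$, and let $c$ be the covariance of $A$ and $B$. Changing measure back to $P$ gives
$$\kappa^2=\frac{E[W;Y>\xi]-q^2}{f(\xi)^2},\qquad \sigma^2=E[WY^2]-\mu^2,\qquad c=\frac{E[WY;Y>\xi]-q\mu}{f(\xi)}. \tag{3}$$
A subscript on these quantities will name the method.

The next result is known (see Chu and Nakayama 2012 and Kaplan et al. 2018) and serves only to identify the asymptotic variances. Appendix A gives a short proof.

**Theorem 1.** *Suppose that $f(\xi)>0$ and that $E[W;Y>\xi-\epsilon]<\infty$ for some $\epsilon>0$. Then $\sqrt n(\widehat\xi-\xi)\Rightarrow N(0,\kappa^2)$ as $n\to\infty$. If also $\sigma<\infty$, then $\sqrt n(\widehat\xi-\xi,\widehat\mu-\mu)$ converges in distribution to a centered normal vector with the covariance matrix of $(A,B)$.*

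Hence an EC estimator built from one sample has asymptotic variance
$$\zeta^2=\|A-B\|^2=\kappa^2+\sigma^2-2c. \tag{4}$$

## 4. Methods that Combine SRS and IS

Fix $\delta\in(0,1)$ and an IS law $\widetilde P$ with likelihood ratio $L>0$. ISDM applies (1) to the mixture $\delta\widetilde P+(1-\delta)P$, whose likelihood ratio is
$$W=\frac1{\delta/L+1-\delta}\le\min\Big\{\frac L\delta,\ \frac1{1-\delta}\Big\}. \tag{5}$$

DE takes independent IS and SRS samples of sizes $\delta n$ and $(1-\delta)n$. For weights $v=(v_1,v_2)$, it returns
$$v_1\widehat\xi_{\rm IS}+(1-v_1)\widehat\xi_{\rm SRS}-v_2\widehat\mu_{\rm IS}-(1-v_2)\widehat\mu_{\rm SRS}.$$
By Theorem 1 and independence, its asymptotic variance is $\zeta^2_{\rm DE}(v)=D_1(v)+D_2(v)$, where
$$D_1(v)=\frac{\|v_1A_{\rm IS}-v_2B_{\rm IS}\|^2}{\delta},\qquad D_2(v)=\frac{\|(1-v_1)A_{\rm SRS}-(1-v_2)B_{\rm SRS}\|^2}{1-\delta}. \tag{6}$$
MSIS is the choice $v=(1,0)$, which does not need $\sigma_{\rm IS}<\infty$. Thus
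$$\zeta^2_{\rm MSIS}=\frac{\kappa^2_{\rm IS}}\delta+\frac{\sigma^2_{\rm SRS}}{1-\delta}. \tag{7}$$
Formulas (4), (6), and (7) are the variances (39)–(41) of Li et al. (2024).

## 5. Asymptotic Analysis of i.i.d. Sum

### 5.1. Model and Assumptions

From now on, $Y=X_1+\cdots+X_m$ and $q=e^{-\beta m}$, where $\beta>0$ is fixed. The $X_j$ are i.i.d. with a fixed law $G_0$ having mean $\mu_0$ and variance $\sigma_0^2$. Let $M_0(t)=E[e^{tX_1}]$ and $Q_0=\ln M_0$, and let $\Delta^\circ$ be the interior of the interval on which $M_0$ is finite. Dependence on $m$ is usually suppressed.

**Assumption 1.** *$\sigma_0^2>0$ and $0\in\Delta^\circ$.*

**Assumption 2.** *For some $q_0\ge1$, the function $t\mapsto|E[e^{itX_1}]|^{q_0}$ is integrable over $\mathbb R$. Also, some $\theta>0$ in $\Delta^\circ$ satisfies $\theta Q_0'(\theta)-Q_0(\theta)=\beta$.*

These are the assumptions of Li et al. (2024), whose $\theta_\star$ is our $\theta$. They also assume $f(\xi)>0$, which Lemma 2 shows is automatic for large $m$.

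### 5.2. Exponential Twisting

For $t\in\Delta^\circ$, let $P_t$, with expectation $E_t$, make the summands i.i.d. with law $e^{tx-Q_0(t)}\,dG_0(x)$. This law is nondegenerate, with mean $Q_0'(t)$ and variance $Q_0''(t)>0$. Put $a=Q_0'(\theta)$ and $b=Q_0''(\theta)$. Since $Q_0$ is strictly convex and $Q_0(0)=0$,
$$\mu_0<Q_0(\theta)/\theta<a,\qquad\text{and}\qquad Q_0(\theta)+Q_0(-\theta)>0\ \text{ if }-\theta\in\Delta^\circ. \tag{8}$$
All methods use $P_\theta$ as their IS law. By Assumption 2, its likelihood ratio is $L=\ell(Y)$ for the decreasing function
$$\ell(y)=e^{mQ_0(\theta)-\theta y}=q\,e^{-\theta(y-ma)}. \tag{9}$$
In particular, the likelihood ratios of SRS, IS, and ISDM are bounded on $\{Y>\xi-1\}$, so the integrability hypothesis in the first part of Theorem 1 holds.

### 5.3. Relative Error and Work-Normalized Relative Error

A method with asymptotic variance $\zeta^2$ has $\mathrm{RE}=\zeta/|\eta|$. Suppose that one output of SRS, IS, or ISDM has expected cost $m\tau$, where the constant $\tau>0$ depends on the method. The *work-normalized RE* (WNRE) of these three methods is $\sqrt{m\tau}\,\mathrm{RE}$. For DE, including MSIS, it is
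$$\mathrm{WNRE}=\frac{\sqrt{m\,[\tau_{\rm IS}D_1(v)+\tau_{\rm SRS}D_2(v)]}}{|\eta|}.$$
In every case, and uniformly in $v$,
$$\mathrm{WNRE}=\Theta(\sqrt m\,\mathrm{RE}). \tag{10}$$

### 5.4. Estimating EC

Li et al. (2024, eq. (110)) express the SRS variance through
$$\Upsilon_m=\exp\{\beta m+mQ_0(\theta_m)-\theta_m\xi\},\qquad\text{where } mQ_0'(\theta_m)=\xi. \tag{11}$$
We use $\Upsilon_m$ only to recover their form of the statement.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. In parts (ii), (v), and (vi), assume also that $-\theta\in\Delta^\circ$, and put $\alpha=M_0(\theta)M_0(-\theta)>1$ and $s_0=\max\{\alpha,e^\beta\}$. The following hold as $m\to\infty$.*

*(i) For SRS, $\zeta^2_{\rm SRS}\sim e^{\beta m}/\theta^2$, $\mathrm{RE}=\Theta(e^{\beta m/2}/m)$, and $\mathrm{WNRE}=\Theta(e^{\beta m/2}/\sqrt m)$. Also $\Upsilon_m\sim\theta\sqrt{2\pi bm}$, so $\zeta^2_{\rm SRS}=\Theta(me^{\beta m})/\Upsilon_m^2$.*

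*(ii) For IS, $\zeta^2_{\rm IS}=\Omega(m\alpha^m)$, $\mathrm{RE}=\Omega(\alpha^{m/2}/\sqrt m)$, and $\mathrm{WNRE}=\Omega(\alpha^{m/2})$.*

*(iii) For MSIS, $\zeta^2_{\rm MSIS}\sim m\sigma_0^2/(1-\delta)$, $\mathrm{RE}=\Theta(1/\sqrt m)$, and $\mathrm{WNRE}=\Theta(1)$.*

*(iv) For ISDM with $\mu_0\ne0$, $\zeta^2_{\rm ISDM}\sim m^2\delta\mu_0^2/(1-\delta)$, $\mathrm{RE}=\Theta(1)$, and $\mathrm{WNRE}=\Theta(\sqrt m)$. With $\mu_0=0$, $\zeta^2_{\rm ISDM}=O(m)$, $\mathrm{RE}=O(1/\sqrt m)$, and $\mathrm{WNRE}=O(1)$.*

*(v) For DE with fixed $v\in(0,1)^2$, $\zeta^2_{\rm DE}=\Omega(e^{\beta m}+m\alpha^m)$ and $m^{-1}\ln\zeta^2_{\rm DE}\to\ln s_0$. Moreover, $\mathrm{RE}=\Omega(s_0^{m/2}/m)$ and $\mathrm{WNRE}=\Omega(s_0^{m/2}/\sqrt m)$.*

*(vi) For large $m$, the RE and the WNRE of DE each have a unique minimizer over $v\in\mathbb R^2$. With $\varepsilon_m=\alpha^{-m/2}+\sqrt m\,e^{-\beta m/2}$, either minimizer $v$ satisfies*
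$$|1-v_1|+|v_2|=O(\varepsilon_m),\qquad \frac{\zeta^2_{\rm DE}(v)}{\zeta^2_{\rm MSIS}}=1+O(\sqrt m\,\varepsilon_m). \tag{12}$$
*Thus $v\to(1,0)$ and the variance ratio tends to 1, both exponentially fast. The resulting estimator has $\mathrm{RE}=\Theta(1/\sqrt m)$ and $\mathrm{WNRE}=\Theta(1)$.*

Each part implies the part of Li et al. (2024, Theorem 5) with the same number. Their bounds containing $e^{-\sqrt m}$ follow from (i) and (v), because $e^{\sqrt m}$ outgrows every power of $m$. The weights in their eq. (28) solve the first-order conditions for $\zeta^2_{\rm DE}$, so they are the RE minimizer in (vi). Their theorem asserts only exponential convergence in (vi), and we do not claim that the rates in (12) are best possible.

One line of their part (v) is printed as $\liminf m^{-1}\ln\zeta^2_{\rm SRS}\ge s_0$. This is a misprint, as it contradicts their part (i). The intended claim, $\liminf m^{-1}\ln\zeta^2_{\rm DE}\ge\ln s_0$, is contained in (v).

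The proof in Appendix B runs as follows. Under $P_\theta$, the density of $Y$ is nearly constant within distance $o(\sqrt m)$ of $ma$. By (9), the original density there therefore decays like $e^{-\theta y}$, which locates $\xi$ and gives $f(\xi)\sim\theta q$. Substitution in (3) shows that $\kappa_{\rm SRS}$ and $\sigma_{\rm IS}$ are exponentially large, while the other standard deviations and the SRS and IS covariances are polynomially bounded. This yields (i)–(v). For (vi), weights that compete with MSIS must be exponentially small on the two large terms, and such small weights cannot gain much from polynomial covariances.

## 6. Concluding Remarks

The ranking of the EC estimators rests on one density estimate, $f(\xi)\sim\theta(1-p)$, together with elementary second-moment bounds. The proof of part (vi) applies to any weights that do at least as well as MSIS, so it also covers optimal weights restricted to $[0,1]^2$. Under the assumptions of that part, tuning the weights of DE improves on the variance of MSIS by only an exponentially small fraction. Heavy-tailed summands and dependent obligors are outside the scope of our results.

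## Appendix A: Proof of Theorem 1

We follow the idea of Ghosh (1971). Fix $t\in\mathbb R$ and let $y_n=\xi+t/\sqrt n$. The variable $\sqrt n\,[\widehat T_n(y_n)-\widehat T_n(\xi)]$ has mean $\sqrt n\,[F(\xi)-F(y_n)]\to-tf(\xi)$. Its variance is at most $E[W;|Y-\xi|\le|t|/\sqrt n]$, which tends to 0 by dominated convergence.

Since $\widehat T_n$ is nonincreasing and right-continuous,
$$\{\sqrt n(\widehat\xi-\xi)\le t\}=\{\widehat T_n(y_n)\le q\}=\{\sqrt n\,\bar A_n+o_P(1)\le t\},$$
where $\bar A_n$ is the sample mean of the copies of $A$. Also, $\widehat\mu-\mu$ is the sample mean of the copies of $B$. Both claims now follow from the ordinary CLT and Slutsky's theorem. $\square$

## Appendix B: Proofs for the i.i.d. Sum Model

Assumptions 1 and 2 hold throughout, and $h_m=\sqrt{2\pi bm}$.

### B.1. Lemmas

The first lemma is the local CLT under $P_\theta$, and we include its standard Fourier proof. We use the Hausdorff–Young inequality: if $1<s\le2$, the Fourier transform maps $L^s(\mathbb R)$ into $L^{s/(s-1)}(\mathbb R)$ (Reed and Simon 1975, Theorem IX.8).

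**Lemma 1.** *For large $m$, $Y$ has a continuous density $f$ under $P$ and a continuous density $g$ under $P_\theta$, with $f=\ell g$. Moreover,*
$$\sup_y\Big|h_m\,g(y)-e^{-(y-ma)^2/(2bm)}\Big|\to0. \tag{13}$$

*Proof.* By Fourier inversion, the sum of any $k\ge q_0$ summands has a bounded continuous density $f_k$ under $P$. Fix such a $k$, and choose $s\in(1,2]$ with $s\theta\in\Delta^\circ$. Then
$$\int[e^{\theta y}f_k(y)]^s\,dy\le(\sup f_k)^{s-1}M_0(s\theta)^k<\infty,$$
so the density of this sum under $P_\theta$ lies in $L^s$. Let $\psi(t)=E_\theta[e^{it(X_1-a)}]$. By Hausdorff–Young, $|\psi|^r$ is integrable for $r=ks/(s-1)$. For $m\ge r$, inversion therefore gives a continuous density $g$ with
$$\sqrt m\,g(y)=\frac1{2\pi}\int e^{-it(y-ma)/\sqrt m}\,\psi(t/\sqrt m)^m\,dt.$$
The identity $f=\ell g$ holds everywhere because both sides are continuous.

To obtain (13), it suffices to show that $\psi(t/\sqrt m)^m\to e^{-bt^2/2}$ in $L^1$. The expansion $\psi(t)=1-bt^2/2+o(t^2)$ gives pointwise convergence. It also gives an $\epsilon>0$ such that $|\psi(t)|\le e^{-bt^2/4}$ for $|t|\le\epsilon$. Dominated convergence thus handles the range $|t|\le\epsilon\sqrt m$. Since $\psi^k$ is the characteristic function of a density, $\rho=\sup_{|t|\ge\epsilon}|\psi(t)|<1$. Hence the integral of $|\psi(t/\sqrt m)|^m$ over the remaining range is at most $\sqrt m\,\rho^{m-r}\int|\psi|^r\to0$. $\square$

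**Lemma 2.** *As $m\to\infty$,*
$$\xi=ma-\theta^{-1}\ln(\theta h_m)+o(1),\qquad \ell(\xi)\sim\theta h_mq,\qquad f(\xi)\sim\theta q. \tag{14}$$
*Consequently, $\eta\sim(a-\mu_0)m=\Theta(m)$ and $\Upsilon_m\sim\theta h_m$.*

*Proof.* Let $y_m=ma+o(\sqrt m)$. By (13), $h_mg(y_m+u)$ is uniformly bounded and tends to 1 for each fixed $u$. Hence (9) and dominated convergence give
$$f(y_m)\sim\frac{\ell(y_m)}{h_m},\qquad P(Y>y_m)=\ell(y_m)\int_0^\infty e^{-\theta u}g(y_m+u)\,du\sim\frac{\ell(y_m)}{\theta h_m}. \tag{15}$$
Take $y_m=ma-\theta^{-1}\ln(\theta h_m)+x$ with $x$ fixed. Then $P(Y>y_m)/q\to e^{-\theta x}$. For large $m$, it follows that $\xi\le y_m$ if $x>0$ and $\xi>y_m$ if $x<0$. This proves the first claim in (14). The second follows from (9), and the third from (15) with $y_m=\xi$. The claim about $\eta$ follows because $a>\mu_0$ by (8).

It remains to treat $\Upsilon_m$. As $Q_0''(\theta)>0$ and $\xi/m=a+O(m^{-1}\ln m)$, the root $\theta_m$ in (11) exists for large $m$, and $\theta_m-\theta=O(m^{-1}\ln m)$. This root minimizes the convex function $K(t)=mQ_0(t)-t\xi$, so
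$$0\le K(\theta)-K(\theta_m)\le K'(\theta)(\theta-\theta_m)=(ma-\xi)(\theta-\theta_m)\to0.$$
Therefore $\Upsilon_m=e^{K(\theta_m)}/q\sim e^{K(\theta)}/q=\ell(\xi)/q\sim\theta h_m$. $\square$

**Lemma 3.** *The following hold as $m\to\infty$.*

*(a) $\kappa^2_{\rm SRS}\sim e^{\beta m}/\theta^2$, whereas $\kappa^2_{\rm IS}$ and $\kappa^2_{\rm ISDM}$ are $O(\sqrt m)$.*

*(b) $\sigma^2_{\rm SRS}=m\sigma_0^2$. If $-\theta\in\Delta^\circ$, then $\alpha>1$, and $\sigma^2_{\rm IS}$ is both $\Omega(m\alpha^m)$ and $O(m^2\alpha^m)$.*

*(c) $\sigma^2_{\rm ISDM}/m^2\to\delta\mu_0^2/(1-\delta)$. If $\mu_0=0$, then $\sigma^2_{\rm ISDM}=O(m)$.*

*(d) $c_{\rm SRS}$ and $c_{\rm IS}$ are $O(m^{3/2})$.*

*Proof.* We evaluate (3) using (14).

(a) For SRS, $\kappa^2=q(1-q)/f(\xi)^2\sim1/(\theta^2q)$. For IS and ISDM, (5) and (9) give $W\le\ell(\xi)/\delta$ on $\{Y>\xi\}$. Thus $\kappa^2\le q\,\ell(\xi)/[\delta f(\xi)^2]=O(h_m)$.

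(b) The SRS formula is immediate, and (8) gives $\alpha>1$. For IS, twisting by $-\theta$ yields
$$E[LY^2]=M_0(\theta)^mE[e^{-\theta Y}Y^2]=\alpha^mE_{-\theta}[Y^2]=\alpha^m\big[mQ_0''(-\theta)+m^2Q_0'(-\theta)^2\big].$$
Here $Q_0''(-\theta)>0$, and subtracting $\mu^2=O(m^2)$ does not affect either bound.

(c) Under $P$, we have $Y/m\to\mu_0$ in $L^2$. So $m^{-1}\ln L\to Q_0(\theta)-\theta\mu_0$ in probability, and this limit is positive by (8). By (5), $W$ is bounded by $1/(1-\delta)$ and tends to that value in probability. Since $(Y/m)^2\to\mu_0^2$ in $L^1$, we get $E[WY^2]/m^2\to\mu_0^2/(1-\delta)$. Subtracting $\mu_0^2$ gives the first claim. If $\mu_0=0$, then (5) gives $E[WY^2]\le m\sigma_0^2/(1-\delta)$.

(d) For large $m$ we have $\ell(\xi)\le1$, so $W\le1$ on $\{Y>\xi\}$ for both SRS and IS. In either case,
$$\big|E[WY;Y>\xi]\big|\le E[\,|Y|;Y>\xi]=E_\theta[\,\ell(Y)|Y|;Y>\xi]\le\ell(\xi)\,m\,E_\theta|X_1|=O(qm^{3/2}).$$
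Also $q|\mu|=O(qm)$. Now divide by $f(\xi)\sim\theta q$. $\square$

### B.2. Proof of Theorem 2

By Lemma 2 and (10), every method has $\mathrm{RE}=\Theta(\zeta/m)$ and $\mathrm{WNRE}=\Theta(\zeta/\sqrt m)$. Lemma 2 also gives the claim about $\Upsilon_m$. So only the variances and the optimal weights remain.

**Parts (i)–(v).** By the triangle inequality, $\|U-V\|\sim\|U\|$ whenever $\|V\|=o(\|U\|)$. Applying this to (4), with the sizes in Lemma 3, gives
$$\zeta_{\rm SRS}\sim\kappa_{\rm SRS},\qquad \zeta_{\rm IS}\sim\sigma_{\rm IS},\qquad \zeta_{\rm ISDM}\sim\sigma_{\rm ISDM}\ \text{ if }\mu_0\ne0.$$
If $\mu_0=0$, then $\zeta_{\rm ISDM}\le\kappa_{\rm ISDM}+\sigma_{\rm ISDM}=O(\sqrt m)$. This proves (i), (ii), and (iv).

In (7), the first term is $O(\sqrt m)$ and the second is $m\sigma_0^2/(1-\delta)$, which proves (iii).

For fixed $v\in(0,1)^2$, the same principle applied to (6) gives
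$$D_1(v)\sim\frac{v_2^2\,\sigma^2_{\rm IS}}{\delta},\qquad D_2(v)\sim\frac{(1-v_1)^2\kappa^2_{\rm SRS}}{1-\delta}.$$
Adding these and using Lemma 3(a) and (b) proves (v).

**Part (vi).** Both criteria amount to minimizing $J=\lambda_1D_1+\lambda_2D_2$, where $(\lambda_1,\lambda_2)$ is $(1,1)$ for RE and $(\tau_{\rm IS},\tau_{\rm SRS})$ for WNRE. Let $v\in\mathbb R^2$ be any point with $J(v)\le J(1,0)$, and put $d=|1-v_1|+|v_2|$. Take $m$ large. The constants below depend on neither $v$ nor $m$.

By (iii), $J(1,0)=O(m)$, so $D_1(v)$ and $D_2(v)$ are $O(m)$. Also, $\kappa_{\rm IS}$ and $\sigma_{\rm SRS}$ are $O(\sqrt m)$. The triangle inequality in (6) then gives
$$\begin{aligned}
|v_2|\,\sigma_{\rm IS}&\le\sqrt{\delta D_1(v)}+|v_1|\,\kappa_{\rm IS}\le C\sqrt m\,(1+d),\\
|1-v_1|\,\kappa_{\rm SRS}&\le\sqrt{(1-\delta)D_2(v)}+|1-v_2|\,\sigma_{\rm SRS}\le C\sqrt m\,(1+d).
\end{aligned}$$
Divide by $\sigma_{\rm IS}=\Omega(\sqrt m\,\alpha^{m/2})$ and $\kappa_{\rm SRS}=\Theta(e^{\beta m/2})$, respectively, and add. The result is $d\le C'\varepsilon_m(1+d)$. Since $\varepsilon_m\to0$, we get $d=O(\varepsilon_m)$, the first claim in (12).

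In particular, the nonnegative quadratic $J$ has a nonempty bounded sublevel set. It is therefore strictly convex and has a unique minimizer, which is one of the points $v$ under consideration.

Next expand the squares in (6) and discard the nonnegative terms $v_2^2\sigma^2_{\rm IS}$ and $(1-v_1)^2\kappa^2_{\rm SRS}$. As $d\le1$, this leaves
$$\begin{aligned}
\delta D_1(v)&\ge(1-2d)\,\kappa^2_{\rm IS}-4d\,|c_{\rm IS}|,\\
(1-\delta)D_2(v)&\ge(1-2d)\,\sigma^2_{\rm SRS}-4d\,|c_{\rm SRS}|.
\end{aligned}$$
By Lemma 3, both differences $e_i=D_i(v)-D_i(1,0)$ are therefore at least $-C''m^{3/2}\varepsilon_m$. But $\lambda_1e_1+\lambda_2e_2\le0$ by the choice of $v$, so both are $O(m^{3/2}\varepsilon_m)$ in absolute value.

Finally, $\zeta^2_{\rm DE}(v)-\zeta^2_{\rm MSIS}=e_1+e_2$. Dividing by $\zeta^2_{\rm MSIS}=\Theta(m)$ gives the second claim in (12), and the orders of RE and WNRE follow from (iii). $\square$
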